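# A Short Proof of the Central Limit Theorem for Memoryless Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nobel proved that the sliding block sums of an individual sequence are asymptotically normal if the sequence satisfies a moment condition, and neither it nor its centered square can be predicted by continuous Markov schemes. We give a short proof of this theorem under the original hypotheses. The two unpredictability assumptions determine exactly the mean and the mean square modulus of one complex product, and the inequality $\log u\le u-1$ converts these two identities into a normal approximation. The proof uses no martingale limit theorem, stopping time, or law of large numbers for the squares in a block.

**Key words and phrases.** Memoryless sequence, sliding blocks, normal approximation, Salem–Zygmund product.

## 1 Introduction

A fixed sequence of numbers comes with no probability measure, but it acquires statistics when a window is moved along it. Nobel [6] showed that if the sequence is hard to predict, these statistics resemble those of independent random variables. His main result, Theorem 2 of [6], is a central limit theorem for the sum of the entries in the window.

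The difficulty in that theorem is that its two hypotheses refer to different pasts. The entries are unpredictable from earlier entries, but their squares are only assumed to be unpredictable from earlier *squares*. The conditional variance given the full past therefore need not be constant, and most of the original proof is spent controlling it.

We avoid the difficulty by working with the product $\prod_j(1+iY_j)$, where the $Y_j$ are the rescaled entries in the window. The first hypothesis gives its mean. Its squared modulus $\prod_j(1+Y_j^2)$ depends on the squares alone, so the second hypothesis gives the mean of that. Nothing more needs to be known about the dependence among the entries.

### 1.1 Memoryless Sequences

The definitions are those of [6]. For a real sequence $\mathbf x=x_1,x_2,\ldots$ write $x_a^b=(x_a,\ldots,x_b)$. Let $\mathcal C_k$ denote the bounded continuous real functions on $\mathbb R^k$, with $\mathcal C_0$ the constants. Used as a predictor, $g\in\mathcal C_k$ incurs the average loss

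$$L_n(g,\mathbf x)=\frac1n\sum_{r=1}^{k}x_r^2+\frac1n\sum_{r=k+1}^{n}\bigl(g(x_{r-k}^{r-1})-x_r\bigr)^2 .$$

**Definition:** Call $\mathbf x$ *memoryless*, with centering constant $c=c(\mathbf x)$, when

$$\liminf_{n\to\infty}\,[L_n(g,\mathbf x)-L_n(c,\mathbf x)]\ge0\qquad\text{for all }k\ge0,\ g\in\mathcal C_k. \tag{1}$$

### 1.2 Overview of Related Work

The only published proof of the theorem that we know is the original one. Frongillo and Nobel [2] later extended the study of memoryless sequences to other loss functions.

The proof in [6] shows that weak limits of the block distributions are stationary martingale differences, and then invokes the martingale central limit theorem. To check the variance hypothesis of that theorem it makes two truncation arguments. The first passes from the conditional variances to the observed squares, and the second from the observed squares to their conditional means given earlier squares.

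One could shorten this by citing the martingale central limit theorem of McLeish [5], whose hypothesis concerns the observed squares. Written out in full, that route still needs a law of large numbers for uniformly integrable squares, control of the largest summand, and a stopping time that makes $\prod_j(1+iY_j)$ uniformly integrable. The single estimate in Lemma 2 below replaces the limit theorem and all of these steps.

Several of our ingredients are borrowed. The perturbation argument in Lemma 1 and the passage to weak limits are Nobel's; both are carried out in full here. The product $\prod_j(1+iY_j)$ goes back to Salem and Zygmund [8], and is the basis of McLeish's proof. Exact factorization of the moments of the squares is a feature of strongly multiplicative systems, whose central limit theory was studied by Révész [7] and Gaposhkin [4]; see also Fukuyama [3]. Inequality (6) is the one commonly used to bound Hellinger distance by relative entropy [9]. What we add is the use of that inequality on the modulus of the product, together with the observation that Nobel's hypotheses supply the two moments it requires.

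### 1.3 Outline

The results are stated in Section 2. Section 3 has two examples, which clarify the statement of the central limit theorem and are not used later. All proofs are in Section 4.

## 2 Overview of Principal Results

### 2.1 Orthogonality and the Law of Large Numbers

Condition (1) is used only through the following consequence.

**Lemma 1** *If $\mathbf z$ is memoryless with centering constant $c$, then for all $k\ge0$ and $g\in\mathcal C_k$,*

$$\frac1n\sum_{r=1}^n g(z_{r+1}^{r+k})\,(z_{r+k+1}-c)\to0 .$$

The case $k=0$ says that the averages of $\mathbf z$ converge to $c$. In particular, the centering constant is unique.

### 2.2 Binary Sequences

The other theorem of [6] follows from Lemma 1 by induction, and we include it for completeness.

**Theorem 1 (Nobel)** *In a memoryless sequence of zeros and ones with centering constant $p$, each word $b_1^m$ has limiting frequency $\prod_{j=1}^m p^{b_j}(1-p)^{1-b_j}$.*

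### 2.3 Sliding Block Central Limit Theorem

**Definition:** As in [6], $\mathbf x$ has an *empirical moment of order $2+$* when there is a continuous, strictly increasing $\phi$ on $[0,\infty)$, tending to infinity, for which

$$\gamma=\sup_{n\ge1}\frac1n\sum_{r=1}^n x_r^2\,\phi(|x_r|)<\infty. \tag{2}$$

For a memoryless sequence with $c(\mathbf x)=\alpha$, let $\eta(n,m)$ be the empirical distribution of the $n$ numbers

$$\frac1{\sqrt m}\sum_{j=1}^m(x_{r+j}-\alpha),\qquad r=1,\ldots,n.$$

Fix any metric $\rho$ that induces weak convergence of probability measures on $\mathbb R$. We interpret $\mathcal N(a,0)$ as the point mass at $a$.

**Theorem 2 (Nobel)** *Suppose that $\mathbf x$ has an empirical moment of order $2+$, and that $\mathbf x$ and $(\mathbf x-\alpha)^2$ are memoryless with centering constants $\alpha$ and $\sigma^2$. Then*

$$\lim_{m\to\infty}\limsup_{n\to\infty}\rho\bigl(\eta(n,m);\mathcal N(0,\sigma^2)\bigr)=0 .$$

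**Remark:** The statement printed in [6] has uncentered sums and limit $\mathcal N(\alpha,\sigma^2)$. It agrees with ours when $\alpha=0$. For $\alpha\neq0$ the sums must be centered (see Section 3.1), as they are in the first line of the proof in [6].

Theorem 2 rests on an inequality for finitely many random variables. Let $\psi(y)=\min(y^2,|y|^3)$.

**Lemma 2** *Let $Y_1,\ldots,Y_m$ be square integrable real random variables such that, for constants $v_1,\ldots,v_m$ and each $j$,*

$$E(Y_j\mid Y_1,\ldots,Y_{j-1})=0,\qquad E(Y_j^2\mid Y_1^2,\ldots,Y_{j-1}^2)=v_j. \tag{3}$$

*Put $S=\sum_jY_j$, $v=\sum_jv_j$ and $\delta=\sum_jE\psi(Y_j)$. Then*

$$|Ee^{iS}-e^{-v/2}|\le\delta+\sqrt\delta .$$

## 3 Examples

### 3.1 The Need for Centering

The constant sequence $x_r=\alpha\ne0$ meets the hypotheses of Theorem 2 with $\sigma^2=0$. Its uncentered normalized block sums all equal $\alpha\sqrt m$, so they have no limiting distribution.

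### 3.2 Squares That Are Predictable from Signs

Let $\xi_0,\xi_1,\ldots$ be independent fair signs and put $X_r=\xi_r(2+\xi_{r-1})$. Both $X_r$ and $X_r^2-5=4\xi_{r-1}$ are bounded martingale differences, each with respect to its own past. By Proposition 4 of [6], almost every sample path meets the hypotheses of Theorem 2 with $\alpha=0$ and $\sigma^2=5$. Yet the sign of each entry determines the next square. The two conditioning sigma-fields in (3) must therefore be kept distinct.

## 4 Proofs of Principal Results

We take for granted three textbook facts about weak convergence, written $\Rightarrow$; see [1, Sections 25, 26 and 29].

(A) A tight sequence of probability measures on $\mathbb R^m$ has a weakly convergent subsequence.

(B) If $U_n\Rightarrow U$ and $f$ is continuous, then $f(U_n)\Rightarrow f(U)$. If the $f(U_n)$ are also uniformly integrable, then $f(U)$ is integrable and $Ef(U_n)\to Ef(U)$.

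(C) If $Ee^{itU_n}\to Ee^{itU}$ for every real $t$, then $U_n\Rightarrow U$.

### 4.1 Orthogonality

**Proof of Lemma 1:** Let $a_n$ be the average in the statement, let $N=n+k+1$, and fix $\epsilon>0$. Expanding the squares gives

$$N\,[L_N(c+\epsilon g,\mathbf z)-L_N(c,\mathbf z)]\le n\epsilon^2\|g\|_\infty^2-2n\epsilon a_n+O(1),$$

where $O(1)$ accounts for the first $k+1$ predictions. By (1), $\limsup_n a_n\le\epsilon\|g\|_\infty^2/2$. Let $\epsilon\to0$, and then apply the same argument to $-g$. ∎

### 4.2 Binary Sequences

**Proof of Theorem 1:** For a word $b$ of length $k$, let $F_n(b)$ be the fraction of $r\le n$ with $x_{r+1}^{r+k}=b$. Choose $g\in\mathcal C_k$ that agrees on $\{0,1\}^k$ with the indicator of $b$. Lemma 1 gives $F_n(b1)-pF_n(b)\to0$, and $F_n(b0)=F_n(b)-F_n(b1)$. The result follows by induction from the empty word, for which $F_n=1$. ∎

### 4.3 The Product Inequality

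**Proof of Lemma 2:** Let $P_0=1$ and $P_j=P_{j-1}(1+iY_j)$. As $|P_{j-1}|^2=\prod_{l<j}(1+Y_l^2)$ is a nonnegative function of the earlier squares, the second part of (3) gives $E|P_j|^2=(1+v_j)E|P_{j-1}|^2$. Thus each $P_j$ is square integrable, and the first part of (3) gives $EP_j=EP_{j-1}$. Hence $Z=e^{-v/2}P_m$ satisfies

$$EZ=e^{-v/2},\qquad E|Z|^2=e^{-v}\prod_j(1+v_j)\le1. \tag{4}$$

In polar form $Z=Re^{i\Theta}$, where $R^2=e^{-v}\prod_j(1+Y_j^2)$ and $\Theta=\sum_j\arctan Y_j$. Therefore

$$|Ee^{iS}-e^{-v/2}|\le E|e^{iS}-Re^{i\Theta}|\le E|S-\Theta|+E|1-R|. \tag{5}$$

Since $|y-\arctan y|\le\min(|y|,|y|^3/3)\le\psi(y)$, we have $E|S-\Theta|\le\delta$. For the last term, $\log R\le R-1$ is equivalent to

$$(1-R)^2\le R^2-1-\log R^2. \tag{6}$$

Take expectations, using $ER^2\le1$ from (4) and $v=\sum_jEY_j^2$:

$$E(1-R)^2\le-E\log R^2=\sum_jE\bigl[Y_j^2-\log(1+Y_j^2)\bigr]\le\delta .$$

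The final step holds because $y^2-\log(1+y^2)\le\min(y^2,y^4/2)\le\psi(y)$. So $E|1-R|\le\sqrt\delta$, and (5) gives the result. ∎

### 4.4 Sliding Block Central Limit Theorem

**Proof of Theorem 2:** Put $w_r=x_r-\alpha$ and

$$\tau(K)=\sup_{n\ge1}\frac1n\sum_{r=1}^nw_r^2\,I\{|w_r|>K\}.$$

The moment condition implies that $\tau(K)\to0$ as $K\to\infty$. Indeed, choose $b\ge0$ with $u^2\phi(u)+b\ge0$ for all $u\geq 0$, and take $K\ge|\alpha|$ with $\phi(K)>0$. If $|w_r|>2K$, then $|x_r|>K$ and $|w_r|\le2|x_r|$. So (2) gives $\tau(2K)\le4(\gamma+b)/\phi(K)$.

*The limit in $n$.* Fix $m$, and let $U_n=(U_{n,1},\ldots,U_{n,m})$ be the block $w_{r+1}^{r+m}$ with $r$ uniform on $\{1,\ldots,n\}$. For each $j\le m$,

$$E\bigl[U_{n,j}^2\,I\{|U_{n,j}|>K\}\bigr]\le(1+m/n)\,\tau(K). \tag{7}$$

Hence the $U_n$ are tight and their squared coordinates are uniformly integrable. Choose a subsequence along which $\rho(\eta(n,m);\mathcal N(0,\sigma^2))$ tends to its upper limit. By (A), thin it so that $U_n\Rightarrow X=(X_1,\ldots,X_m)$. Let $\nu_m$ be the law of $S_m=m^{-1/2}\sum_jX_j$. By (B), $\eta(n,m)\Rightarrow\nu_m$ along the subsequence, so

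$$\limsup_{n\to\infty}\rho\bigl(\eta(n,m);\mathcal N(0,\sigma^2)\bigr)=\rho\bigl(\nu_m;\mathcal N(0,\sigma^2)\bigr). \tag{8}$$

Also by (B), along the same subsequence,

$$Ef(U_n)\to Ef(X)\quad\text{for every continuous }f\text{ with }|f(u)|\le\text{const}\cdot(1+\|u\|^2). \tag{9}$$

Let $1\le j\le m$ and $g\in\mathcal C_{j-1}$. Apply Lemma 1 to $\mathbf x$ with the function $g(u_1-\alpha,\ldots,u_{j-1}-\alpha)$, and to $(\mathbf x-\alpha)^2$ with $g$ itself. By (9),

$$E\bigl[g(X_1,\ldots,X_{j-1})\,X_j\bigr]=0,\qquad E\bigl[g(X_1^2,\ldots,X_{j-1}^2)\,(X_j^2-\sigma^2)\bigr]=0 .$$

A finite signed Borel measure on $\mathbb R^{j-1}$ is determined by the integrals of bounded continuous functions. These identities therefore say that

$$E(X_j\mid X_1,\ldots,X_{j-1})=0,\qquad E(X_j^2\mid X_1^2,\ldots,X_{j-1}^2)=\sigma^2 .$$

*The limit in $m$.* Fix $t\ne0$. The variables $Y_j=tX_j/\sqrt m$ satisfy (3) with $v=t^2\sigma^2$, so Lemma 2 gives

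$$|Ee^{itS_m}-e^{-t^2\sigma^2/2}|\le\delta_m+\sqrt{\delta_m},\qquad\delta_m=\sum_{j=1}^mE\psi(tX_j/\sqrt m).$$

For all real $u$ and $K>0$,

$$\psi(tu/\sqrt m)\le\frac{|t|^3K^3}{m^{3/2}}+\frac{t^2}{m}\,u^2I\{|u|>K\}.$$

Substitute $u=U_{n,j}$, take expectations, and let $n\to\infty$ along the subsequence, using (9) on the left and (7) on the right. Summing over $j$ yields

$$\delta_m\le\frac{|t|^3K^3}{\sqrt m}+t^2\tau(K).$$

Letting $m\to\infty$ and then $K\to\infty$ shows that $\delta_m\to0$. By (C), $\nu_m\Rightarrow\mathcal N(0,\sigma^2)$, and the theorem follows from (8). ∎
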